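\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\setlist[itemize]{leftmargin=*}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\D{\mathsf{D}}
\def\G{\mathsf{G}}
\def\Hs{\mathsf{H}}
\def\F{\mathsf{F}}
\def\K{\mathcal{K}}
\def\negl{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exponential Price of Reusing a Spectrally Normalized Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization by denoising (RED) lets one denoiser serve many inverse problems, and spectral normalization of the denoiser guarantees convergence. We prove that having both can be exponentially expensive. We construct a set of two-band images, with $n$ pixels per band, on which one nonexpansive denoiser solves every well-posed linear inverse problem at a linear rate. Each of these problems is also solved by \emph{its own} spectrally normalized network, with polynomial depth and polynomially many iterations. However, if \emph{one} such network of depth $L$ solves them all to a fixed accuracy in $t$ iterations, then $Lt^2\ge e^{cn}$. This holds at every width, with or without acceleration. At relative accuracy of order $n^{-1/2}$, two fixed problems already force this bound. We also prove a sharp law for the normalization itself: approximating all nonexpansive maps on $\R^m$ at depth $L\ge\mathrm{poly}(m)$ takes a product of spectral norms of order $1+\sqrt{m/\log L}$.
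\end{abstract}

\section{Introduction}

Plug-and-play priors and \emph{regularization by denoising (RED)} describe an image prior through a denoiser~\cite{pnp,red,reehorst}. Their main attraction is modularity: when the measurement model changes, the denoiser can stay. Liu, Sun, and Kamilov~\cite{source} built their multispectral algorithm MS-RED around this property. They proved convergence for nonexpansive denoisers and pointed to \emph{spectral normalization}~\cite{sedghi,ryu} as the way to obtain them. Their experiments, however, used a weaker constraint that does not guarantee convergence. This leaves a basic question open: does a denoiser remain reusable once its layers are normalized enough to guarantee convergence?

The expressive power of normalized networks has been studied extensively. Early results identified functions that they cannot represent exactly~\cite{anil,neumayer,prach}. Recently, Goujon~\cite{goujon} and Murari, Furuya, and Sch\"onlieb~\cite{murari} proved that they are dense in the nonexpansive maps, and depth requirements were studied in~\cite{depth}. This work concerns the representation or approximation of a given map. Even an exponential lower bound for that problem would not answer our question, because RED may use any denoiser with the right equilibria and may call it many times. On the empirical side, denoisers trained for a particular measurement model can outperform generic ones~\cite{gilton}.

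In this paper, we show that spectral normalization has a polynomial cost in depth and iterations for one inverse problem, and can have an exponential cost for two. The lower bound allows unlimited width and arbitrary $1$-Lipschitz activations, so it does not come from counting parameters. It also does not come from nonexpansiveness, since one convex projection solves all the problems involved. The obstruction is the layer-by-layer certificate. For the polynomial upper bound, we determine up to absolute constants how far that certificate must exceed the true Lipschitz constant at a given depth.

\section{Main Results}

Norms of vectors are Euclidean and norms of matrices are spectral. The letters $c,C$ denote positive absolute constants whose values may change.

\subsection{Inverse Problem Formulation}

An image $x\in\R^{2n}$ has two spectral bands of $n$ pixels. We observe $y=Ax$, where $A\in\R^{m\times 2n}$ has orthonormal rows. Two examples are $A_1=[I\;\,0]$ and $A_2=[0\;\,I]$, for which one band is measured and the other must be inferred.

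The prior is a finite set $S$ of images, with convex hull $\K$. For $x\in S$, we call the pair $(A,x)$ \emph{well posed} if
\begin{equation}\label{eq:wp}
\|A(z-x)\|\ge \tfrac1{100}\|z-x\|\qquad\text{for all }z\in\K .
\end{equation}
Restricted eigenvalue conditions of this type are standard in recovery theory~\cite{chandra,liu21}.

\subsection{Regularization by Denoising with Certified Networks}

Given a denoiser $\D$, put $\Hs=\mathsf I-\D$ and $\G(z)=A^{\mathsf T}(Az-y)+\tau\Hs(z)$. Starting from $x^0=s^0=A^{\mathsf T}y$, MS-RED computes
\begin{equation}\label{eq:red}
x^k=s^{k-1}-\gamma\G(s^{k-1}),\qquad s^k=x^k+\beta_k(x^k-x^{k-1}).
\end{equation}
We allow any $\tau>0$, any step $0<\gamma\le1/(1+2\tau)$, and any $\beta_k\in[0,1]$. This covers both the plain and the accelerated algorithm of~\cite{source}.

We say that $\D$ \emph{solves $(A,x)$ to accuracy $\varepsilon$ in $t\ge1$ iterations} if, for some such parameters, the iterates converge and $\|x^k-x\|\le\varepsilon\|x\|$ for all $k\ge t$. Our lower bounds let the parameters depend on both $A$ and $x$. Our upper bounds use $\beta_k=0$ and parameters independent of $x$.

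A \emph{network of depth $L$} is a composition $\F$ of $L$ affine maps, with matrices $W_1,\dots,W_L$, separated by coordinatewise activations. Each neuron may have its own $1$-Lipschitz activation, and the widths are unrestricted. The \emph{certificate}
\[
\Lambda(\F)=\|W_1\|\cdots\|W_L\|
\]
bounds the Lipschitz constant of $\F$. A \emph{ReLU network} uses only ReLU and identity activations. On bounded sets the identity is itself a ReLU with suitable biases.

\begin{assumption}\label{as}
The denoiser is a network with $\Lambda(\D)\le1$.
\end{assumption}

\noindent We call such a denoiser \emph{certified}. The class includes spectrally normalized convolutional networks and networks with $1$-Lipschitz spline activations. It includes MaxMin networks, because MaxMin consists of an absolute value and an identity in rotated coordinates. It also includes compositions of the residual layers $z\mapsto z-2W^{\mathsf T}(Wz+b)_+$ with $\|W\|\le1$~\cite{meunier}. Indeed, such a layer applies the isometry $z\mapsto(Wz,(I-W^{\mathsf T}W)^{1/2}z)$, then $1$-Lipschitz activations, and then the adjoint of the isometry.

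\subsection{Complexity Analysis}

Our main result compares nonexpansive, problem-specific, and reusable denoisers on the same images.

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ with the following property. For every sufficiently large $n$ there is a finite set $S\subset\R^{2n}$ such that $(A_1,x)$ and $(A_2,x)$ are well posed for all $x\in S$, and the following hold for $0<\varepsilon\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item The projection onto $\K$, which is nonexpansive, solves all well-posed pairs to accuracy $\varepsilon$ in $C\log(1/\varepsilon)$ iterations. So does a certified denoiser of depth at most $(C/\varepsilon)^{2n+4}$.
\item For each $A$, a certified denoiser of depth at most $Cn^2/\varepsilon^4$ solves all well-posed pairs with this $A$ to accuracy $\varepsilon$ in $Cn\varepsilon^{-1}\log(1/\varepsilon)$ iterations.
\item If a certified denoiser of depth $L$ solves all well-posed pairs to accuracy $\varepsilon_0$ in $t$ iterations, then
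\begin{equation}\label{eq:main}
L\,t^2\ge e^{cn}.
\end{equation}
\item The bound~\eqref{eq:main} also holds if the certified denoiser solves only the pairs $(A_1,x)$ and $(A_2,x)$, for all $x\in S$, to accuracy $\varepsilon_0/\sqrt n$ in $t$ iterations.
\end{enumerate}
\end{theorem}

By (a), the exponent in (c) has the right order. By (b), each of the two problems in (d) has polynomial depth and iteration cost on its own. The proof also describes the failure. If the equilibria are accurate for all the problems, then $\D$ is exponentially close to the identity around most starting points of one of them, and MS-RED stalls.

The experiments in~\cite{source} bound the certificate of the residual $\Hs$ by $2$. Any residual network meets that constraint after scaling $\Hs$ down and $\tau$ up, which leaves $\G$ unchanged. That constraint therefore excludes no equilibria, whereas Assumption~\ref{as} has the cost~\eqref{eq:main}.

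Part (b) is not special to our images. For a fixed measurement model, certified RED can implement any Lipschitz reconstruction rule.

\begin{theorem}\label{thm:task}
Let $A$ have $m$ orthonormal rows, let $f:\R^m\to\ker A$ be $\kappa$-Lipschitz with $\kappa\ge1$, and let $R>0$ and $0<\varepsilon\le1/2$. There are parameters $\tau,\gamma$ and a certified ReLU denoiser of depth at most $Cm^2\kappa^4/\varepsilon^4$ with the following property. Whenever $x=A^{\mathsf T}y+f(y)$ has norm at most $R$, the iterates~\eqref{eq:red} with $\beta_k=0$ converge, and $\|x^k-x\|\le\varepsilon R$ for $k\ge Cm\kappa^3\varepsilon^{-1}\log(1/\varepsilon)$.
\end{theorem}

Theorem~\ref{thm:task} trades a large certificate for additional iterations. The next result determines how large the certificate has to be. Approximation here is uniform on the unit ball.

\begin{theorem}\label{thm:law}
Let $f:\R^m\to\R^p$ be nonexpansive, let $0<\varepsilon<1$, and let $r\ge2$ be an integer. Then $f$ is within $\varepsilon$ of a ReLU network with
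\[
\Lambda^2\le1+7m/r\qquad\text{and}\qquad L\le C^rm^2/\varepsilon^4,
\]
and also of one with $\Lambda\le1$ and $L\le(C/\varepsilon)^{m+4}$. Conversely, for large $m$ there is a nonexpansive $f:\R^m\to\R^m$ such that every network within $1/10$ of $f$ satisfies $\Lambda^2\ge c\,(1+m/\log(mL))$.
\end{theorem}

Taking $r$ proportional to $\log L$ shows that the best worst-case certificate has order $1+\sqrt{m/\log L}$ whenever $\varepsilon\le1/10$ and $L\ge(Cm/\varepsilon)^8$. The qualitative statement for $\Lambda\le1$ is due to Goujon~\cite{goujon}; see also~\cite{murari}. All three theorems are proved in Section~\ref{sec:proof}.

\section{Conclusion}

Layerwise normalization can make the reuse of a denoiser exponentially more expensive, in depth and iterations, than designing one denoiser per problem. The result is a worst-case statement about convergent runs. Our image set is synthetic and exponentially large, the constants are very small, and the upper bounds do not control width. In Theorem~\ref{thm:main}(c) the failing measurement model may depend on the denoiser, and we make no claim for two fixed models at constant accuracy. How large the gap is for natural images remains open.

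\section{Proof of the Theorems}\label{sec:proof}

Several ideas come from complexity theory. Lemma~\ref{lem:cat} adapts the reuse of a catalyst in quantum transducers~\cite{belovs}. The signed coupling of Section~\ref{sec:signed} is a low-degree truncation as in pseudo-calibration~\cite{barak}, and its analysis uses the duality argument behind dense model theorems~\cite{rttv}. Testing nonnegative factorizations against such a functional follows lower bounds for linear programs~\cite{clrs}.

\subsection{Nonnegative Factorizations}

Let $k$ be a kernel on a product of two finite sets. Define $\|k\|_+$ as the infimum of $\max_x\|a(x)\|\max_y\|b(y)\|$ over all representations $k(x,y)=\ip{a(x)}{b(y)}$ by nonnegative functions in an $L^2$ space. Only finitely many integrals are involved, so by Carath\'eodory's theorem we may take $a(x),b(y)\in\R_+^J$ for some finite $J$. Concatenating features shows that $\|\cdot\|_+$ is subadditive over sums and integrals. Tensoring them shows that it is submultiplicative over pointwise products.

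\begin{lemma}\label{lem:feat}
On a Euclidean space, for every $R>0$, there are nonnegative features with
\[
\|u-v\|^2=\ip{a(u)}{b(v)},\qquad \|a(u)\|^2=\|b(u)\|^2=2R^2e^{2\|u\|^2/R^2}.
\]
Hence $\|u-v\|^2$ has $\|\cdot\|_+\le2e^2R^2$ on a ball of radius $R$, and $1-\ip uv$ has $\|\cdot\|_+\le9$ on the unit ball.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector and give $(s,t)\in\R^2$ Lebesgue measure. Put
\[
a(u)=\Big(e^{(s+t)/2R}\,\mathbf 1[s,t<\ip gu],\;\;e^{-(s+t)/2R}\,\mathbf 1[s,t>\ip gu]\Big),
\]
and let $b(u)$ be the same pair in reverse order. Then $\ip{a(u)}{b(v)}=\E\ip g{u-v}^2$ and $\|a(u)\|^2=2R^2\E e^{2\ip gu/R}$. The last claim follows from $2(1-\ip uv)=\|u-v\|^2+(1-\|u\|^2)+(1-\|v\|^2)$.
\end{proof}

\begin{lemma}\label{lem:cat}
Suppose that $k(x,y)=\Lambda^2\|x-y\|^2-\|f(x)-f(y)\|^2$ has $\|k\|_+\le\Gamma$ on a finite set $X$, where $\Gamma>0$. For every integer $T\ge1$ there is a ReLU network $\F$ of depth $T+2$ with $\Lambda(\F)\le\Lambda$ and $\|\F-f\|^2\le2\Gamma/\sqrt T$ on $X$.
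\end{lemma}

\begin{proof}
Since $k$ is symmetric, we can write $k(x,y)=2\ip{a(x)}{b(y)}+2\ip{b(x)}{a(y)}$ with $a,b\in\R^J_+$, scaled so that $\|a\|^2\le\Gamma\sqrt T$ and $\|b\|^2\le\Gamma/\sqrt T$. Since $k(x,x)=0$, the vectors $a(x)$ and $b(x)$ have disjoint supports. Thus $(a-b)_+=a$. Expanding squares shows that the points $(\Lambda x,a(x),b(x))$ and the points $(f(x),a(x)-b(x))$ have the same pairwise distances. Hence a nonexpansive affine map $V$ sends the former to the latter.

Starting from $w_0=0$, compute $(o_j,\tilde w_j)=V(\Lambda x,w_{j-1},0)$ and $w_j=(\tilde w_j)_+$. For $x\in X$,
\[
\|o_j-f(x)\|^2+\|w_j-a(x)\|^2\le\|w_{j-1}-a(x)\|^2+\|b(x)\|^2 .
\]
Summing shows that $\F=T^{-1}\sum_{j=1}^To_j$ has squared error at most $\|a\|^2/T+\|b\|^2\le 2\Gamma/\sqrt T$.

To realize $\F$, let the first layer create $T$ copies of $\Lambda x/\sqrt T$ and a register holding $w_0$. This layer has norm $\Lambda$. Layer $j+1$ turns copy $j$ into $o_j/\sqrt T$ and the register into $w_j/\sqrt T$, leaving the rest unchanged. The last layer adds the $T$ outputs with weights $1/\sqrt T$. All layers after the first have norm at most one.
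\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:law}}

Let $X$ be a finite subset of the unit ball. Write $\theta=\|x-y\|^2$ and $\theta_f=\|f(x)-f(y)\|^2$.

\begin{itemize}
\item For $\lambda>0$, let $\psi_x$ be the square root of the density of $\mathcal N(x,I/(8\lambda))$. Then $\psi_x\psi_y$ equals $e^{-\lambda\theta}$ times the density of $\mathcal N((x+y)/2,I/(8\lambda))$. Put $q_\lambda=1-e^{-\lambda\theta}=\frac12\|\psi_x-\psi_y\|^2$. Since $\|\psi_x-\psi_0\|^2\le2\min(1,\lambda)$, Lemma~\ref{lem:feat} gives $\|q_\lambda\|_+\le C\min(1,\lambda)$.

\item Put $p_x(z)=f(x)-f(z)$, so that $\|p_x(z)\|\le\|x-z\|$. The parallelogram law gives
\begin{align*}
k_\lambda&:=\int\psi_x\psi_y\Big[2\big(\|x-z\|^2-\|p_x\|^2\big)+2\big(\|y-z\|^2-\|p_y\|^2\big)+\|p_x+p_y\|^2\Big]dz\\
&\phantom{:}=e^{-\lambda\theta}\Big(\frac m{2\lambda}+\theta-\theta_f\Big).
\end{align*}
The first two terms are already nonnegative factorizations, of cost at most $Cm/\lambda$. For the third, use the features $\psi_xa(p_x)$ and $\psi_yb(-p_y)$ from Lemma~\ref{lem:feat} with $R^2=m/\lambda$. Their squared norms are at most $2R^2(1-\frac1{2m})^{-m/2}\le3R^2$. Hence $\|k_\lambda\|_+\le Cm/\lambda$.

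\item Let $\phi(s)=e^{-s}(1-e^{-s})$ and $I_j=\int_0^\infty\phi(s)^rs^{-j}ds$. Substituting $s=\lambda\theta$ gives
\[
\frac1{I_1}\int_0^\infty q_\lambda^r\,k_{r\lambda}\,\frac{d\lambda}\lambda=\Lambda^2\theta-\theta_f,\qquad\text{where}\quad\Lambda^2=1+\frac{mI_2}{2rI_1}.
\]
Both sides vanish when $\theta=0$. Since $\phi\ge1/5$ on $[1/2,1]$, we have $I_1\ge5^{-r}\log2$. Since $\phi(s)\le s$, splitting the integral at $1/5$ gives $I_2\le5^{1-r}+5I_1\le13I_1$. Thus $\Lambda^2\le1+7m/r$, and
\[
\|\Lambda^2\theta-\theta_f\|_+\le C^rm\int_0^\infty\min(1,\lambda)^r\lambda^{-2}\,d\lambda\le 2C^rm .
\]

\item This bound does not depend on $X$. Take $X$ to be an $\varepsilon/(2\Lambda+2)$-net of the ball and apply Lemma~\ref{lem:cat} with $T=\lceil64\Gamma^2/\varepsilon^4\rceil$. This proves the first claim.

\item For $\Lambda=1$, take an $\varepsilon/4$-net with $|X|\le(12/\varepsilon)^m$. The kernel $k=\theta-\theta_f$ takes values in $[0,4]$. The features $a(x)=\mathbf 1_{\{x\}}$ and $b(y)=k(\cdot,y)$ give $\|k\|_+\le4\sqrt{|X|}$, and Lemma~\ref{lem:cat} applies again.\qed
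\end{itemize}

\subsection{Proof of Theorem~\ref{thm:task}}

\begin{itemize}
\item Apply Theorem~\ref{thm:law} with $r=2$ and rescale. This gives a ReLU network $\F:\R^m\to\ker A$ of the stated depth, with certificate at most $\Lambda=\kappa\sqrt{1+4m}$ and error at most $\varepsilon R/4$ on the ball of radius $R$. Put $\alpha=\Lambda^{-2}$, $Q=I-A^{\mathsf T}A$, and
\[
\D(z)=(1-\alpha)Qz+\alpha\F(Az).
\]
This denoiser is certified. It applies $z\mapsto(\sqrt{1-\alpha}\,Qz,Az)$, runs $\F/\Lambda$ on the second block with all layers scaled to norm at most one, and adds the blocks with weights $\sqrt{1-\alpha}$ and $\sqrt\alpha$.

\item Take $\tau=\varepsilon/(4\kappa)$ and $\gamma=1/2$. The components $u^k=Ax^k$ and $v^k=Qx^k$ satisfy
\[
u^{k+1}=u^k-\gamma\big((1+\tau)u^k-y\big),\qquad v^{k+1}=v^k-\gamma\tau\alpha\big(v^k-\F(u^k)\big).
\]
Both converge, and $u^k$ stays on the segment from $y$ to $y/(1+\tau)$. Hence $\|u^k-y\|\le\tau R\le\varepsilon R/4$ and $\|\F(u^k)-f(y)\|\le\varepsilon R/2$. It follows that $\|v^k-f(y)\|\le(1-\gamma\tau\alpha)^kR+\varepsilon R/2$, which gives the result.\qed
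\end{itemize}

\subsection{The Image Set and Theorem~\ref{thm:main}(a)--(b)}

Let $\mu$ be the standard Gaussian measure on the pairs $\omega=(\omega_1,\omega_2)\in\R^n\times\R^n$. Let $\varphi_\alpha$, $|\alpha|\le d$, be its orthonormal Hermite polynomials of degree at most $d$. For a function $a$ on a finite set $\Omega\subset\R^{2n}$, write $\E a$ for its average, $\|a\|_\Omega^2=\E a^2$, and $\hat a=\sum_{|\alpha|\le d}(\E a\varphi_\alpha)\varphi_\alpha$.

\begin{lemma}\label{lem:sample}
There are $c_1,c_2\in(0,1/2)$ such that the following holds for large $n$, with $N=\lceil e^{c_1n}\rceil$, $d=\lfloor c_2n\rfloor$, and $\eta=N^{-1/20}$. There are disjoint sets $\Omega_1,\Omega_2,\Omega_3$ of $N$ points each such that:
\begin{enumerate}[label=(P\arabic*)]
\item In each band, the Gram matrix of the $3N$ points differs from $nI$ by at most $n/100$ in every entry.
\item For each $\Omega_i$ and each polynomial $p$ of degree at most $d$, we have $\|\hat p-p\|_\mu\le\eta\|p\|_\mu$. The laws of $p$ on $\Omega_i$ and under $\mu$ are within $\eta$ in Kolmogorov distance, and within $\eta\|p\|_\mu$ in $2$-Wasserstein distance.
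\end{enumerate}
\end{lemma}

\begin{proof}
Draw all points independently from $\mu$. For small $c_1$, (P1) holds with probability tending to one, by Bernstein's inequality and a union bound.

Let $\Phi=(\varphi_\alpha)\in\R^M$, where $M\le(3en/d)^d$. Hypercontractivity gives $\E_\mu\varphi_\alpha^4\le9^d$~\cite{odonnell}. Hence $\E_\mu\|\Phi\|^4\le9^dM^2\le N^{1/100}$ for small $c_2$. The expected squared Frobenius distance from the sample average of $\Phi\Phi^{\mathsf T}$ to $I$ is thus at most $N^{-99/100}$. The sets $\{p>s\}$ have VC dimension at most $M$, so the expected supremum of the difference between their empirical and Gaussian measures is at most $C\sqrt{M/N}$~\cite{vershynin}.

By Markov's inequality, with probability tending to one, the Frobenius distance is at most $\eta$, the supremum is at most $N^{-2/5}$, and the sample average of $\|\Phi\|^4$ is at most $N^{1/50}$. This gives the first two claims of (P2).

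Now let $\|p\|_\mu=1$, so that $|p|\le\|\Phi\|$, and let $(Y,Y')$ be the quantile coupling of the two laws. Then $\E|Y-Y'|$ is the $L^1$ distance between their distribution functions. Splitting that integral at $\pm N^{1/10}$ gives $\E|Y-Y'|\le3N^{-0.28}$. By H\"older's inequality,
\[
\E|Y-Y'|^2\le(\E|Y-Y'|)^{2/3}(\E|Y-Y'|^4)^{1/3}\le CN^{-0.18}\le\eta^2.\qedhere
\]
\end{proof}

We take $S=X_1(\Omega_1)\cup X_2(\Omega_2)\cup X_3(\Omega_3)$, where
\[
X_1(\omega)=(\omega_1,4\omega_2),\qquad X_2(\omega)=(\omega_1,8\omega_2),\qquad X_3(\omega)=(4\omega_1,\omega_2).
\]
Every image has norm between $4\sqrt n$ and $9\sqrt n$. We call its band of amplitude one the \emph{weak} band.

\begin{itemize}
\item Let $x=X_i(\omega)\in S$, and let $w$ be $(\omega_1,0)$ or $(0,\omega_2)$. By (P1), $\ip w{x-x'}\ge0.9n$ for every other $x'\in S$. Also $\|x-x'\|\le18\sqrt n$. Taking convex combinations gives
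\begin{equation}\label{eq:cone}
\ip w{x-z}\ge\tfrac{\sqrt n}{20}\|x-z\|\qquad\text{for all }z\in\K .
\end{equation}
Hence $(A_1,x)$ and $(A_2,x)$ are well posed.

\item Let $\D$ be the projection onto $\K$, with $\tau=1$ and $\gamma=1/3$, and let $(A,x)$ be well posed. For any $z$, put $\ell=\|A(z-x)\|^2+\operatorname{dist}(z,\K)^2$. Then $\ip{\G(z)}{z-x}\ge\ell$ and $\|\G(z)\|^2\le2\ell$. Applying~\eqref{eq:wp} to $\D(z)$ gives $\|z-x\|^2\le C\ell$. Therefore
\[
\|z-\gamma\G(z)-x\|^2\le\|z-x\|^2-\tfrac49\ell\le(1-c_3)^2\|z-x\|^2
\]
for an absolute $c_3>0$. This proves the first claim of (a).

\item Use Theorem~\ref{thm:law} to replace the projection by a certified network with error $c_3\varepsilon\sqrt n$ on the ball of radius $20\sqrt n$. By induction, the iterates stay in this ball and $\|x^k-x\|\le(1-c_3)^k\|x\|+\varepsilon\sqrt n$. They converge, since they form a bounded orbit of the firmly nonexpansive map $\mathsf I-\gamma\G$~\cite{source,bc}. This proves the second claim of (a).

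\item Fix $A$. On the images for which $(A,x)$ is well posed, the map $Ax\mapsto(I-A^{\mathsf T}A)x$ is well defined and $100$-Lipschitz. Extend it by Kirszbraun's theorem and apply Theorem~\ref{thm:task} with $R=9\sqrt n$ and accuracy $\varepsilon/3$. This proves (b).\qed
\end{itemize}

\subsection{A Signed Coupling}\label{sec:signed}

Distinct sample points are almost orthogonal. We now show that a network must nevertheless respect its certificate as if they came in correlated pairs.

Let $\Omega,\Omega'$ be two of the three samples, possibly equal. For $\rho=(\rho_1,\rho_2)\in[0,1)^2$, write $\rho\omega=(\rho_1\omega_1,\rho_2\omega_2)$. Let $T_\rho$ be the Gaussian noise operator with correlation $\rho_j$ in band $j$. It is a self-adjoint Markov operator on $L^2(\mu)$, and it multiplies a Hermite polynomial of degrees $(d_1,d_2)$ in the two bands by $\rho_1^{d_1}\rho_2^{d_2}$. Define a linear functional on kernels over $\Omega\times\Omega'$ by
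\[
\pE[a(\omega)b(\omega')]=\ip{\hat a}{T_\rho\hat b}_\mu ,
\]
and put $\eta'=3\eta+\max(\rho_1,\rho_2)^d$.

\begin{lemma}\label{lem:model}
For functions $a$ on $\Omega$ and $b$ on $\Omega'$, put $\sigma=\|a\|_\Omega\|b\|_{\Omega'}$. Then:
\begin{enumerate}[label=(\roman*)]
\item $|\pE[ab]|\le(1+3\eta)\sigma$.
\item If $a,b\ge0$, then $\pE[ab]\ge-\eta'\sigma$. Consequently $\pE k\ge-\eta'\|k\|_+$ for nonnegative kernels $k$.
\item If $a,b$ take values in $[0,1]$, then $\pE[ab]\le\min(\E a,\E b)+\eta'\sigma$.
\item If $b$ is affine, then $|\pE[ab]-\E[a(\omega)b(\rho\omega)]|\le2\eta\|a\|_\Omega\|b\|_\mu$. The same holds with the roles reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of $\bar a\in L^2(\mu)$ with values in $[\min a,\max a]$, mean $\E a$, and norm at most $\|a\|_\Omega$. It is convex and weakly compact. Let $\Pi$ be the projection onto polynomials of degree at most $d$.

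For such a polynomial $p$ of unit norm, (P2) gives a coupling of a uniform $\omega\in\Omega$ and $\xi\sim\mu$ with $\E|p(\omega)-p(\xi)|^2\le\eta^2$. The function $\bar a(\xi)=\E[a(\omega)\mid\xi]$ lies in $\mathcal C$ and satisfies $\ip{\hat a-\Pi\bar a}p_\mu\le\eta\|a\|_\Omega$. Since $p$ was arbitrary, the separation theorem gives a single $\bar a\in\mathcal C$ with $\|\hat a-\Pi\bar a\|_\mu\le\eta\|a\|_\Omega$. Choose $\bar b$ in the same way.

Then $\|\hat a\|_\mu\le(1+\eta)\|a\|_\Omega$, which gives (i). Moreover,
\[
|\pE[ab]-\ip{\bar a}{T_\rho\bar b}_\mu|\le\eta'\sigma .
\]
Since $T_\rho$ is Markov and self-adjoint, this gives (iii) and the first claim of (ii). The second claim follows by summing over features and using Cauchy--Schwarz. Finally, (iv) follows from $\|\hat b-b\|_\mu\le\eta\|b\|_\mu$ and $T_\rho b(\omega)=b(\rho\omega)$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\F$ be a network of depth $L$ and certificate $\Lambda$. If $U$ on $\Omega$ and $U'$ on $\Omega'$ are inputs of norm at most $R$ at every point, then
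\[
\pE\|\F(U)-\F(U')\|^2\le\Lambda^2\big(\pE\|U-U'\|^2+CnL\eta'R^2\big).
\]
\end{lemma}

\begin{proof}
We may assume $\Lambda>0$. Subtract from every layer its value at the input $0$, and rescale. We may then assume that there are no biases, that all matrices have norm one, and that all activations vanish at $0$. Every hidden state now has norm at most $R$. Put
\[
\mathcal E(V,V')=\E\|V\|^2+\E\|V'\|^2-2\pE\ip V{V'} .
\]
For states of norm at most $R$, Lemma~\ref{lem:model}(i) and (iv) give
\begin{equation}\label{eq:psd}
\mathcal E(V,V')\ge-6\eta R^2,\qquad\big|\mathcal E(V,V')-\pE\|V-V'\|^2\big|\le4\eta R^2 .
\end{equation}
It suffices to show that each layer increases $\mathcal E$ by at most $Cn\eta'R^2$. For a matrix $W$, this follows from~\eqref{eq:psd} and $\mathcal E(V,V')=\mathcal E(WV,WV')+\mathcal E(JV,JV')$, where $J=(I-W^{\mathsf T}W)^{1/2}$.

Consider a neuron with activation $g$ and inputs $u$ on $\Omega$ and $v$ on $\Omega'$. Let $a_s=\mathbf 1[u>s]$ for $s\ge0$ and $a_s=-\mathbf 1[u\le s]$ for $s<0$. Define $b_s$ from $v$ in the same way. Then $u=\int a_s\,ds$ and $g(u)=\int g'(s)a_s\,ds$. Therefore
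\[
\mathcal E(u,v)-\mathcal E(g(u),g(v))=\iint\big(1-g'(s)g'(t)\big)\Big(\E a_sa_t+\E b_sb_t-\pE[a_sb_t]-\pE[a_tb_s]\Big)ds\,dt .
\]
The first factor lies in $[0,2]$. The second is at least
\[
-\eta'\big(\|a_s\|_\Omega\|b_t\|_{\Omega'}+\|a_t\|_\Omega\|b_s\|_{\Omega'}\big).
\]
To see this, suppose first that $s,t$ have opposite signs. Then $a_sa_t=b_sb_t=0$ and Lemma~\ref{lem:model}(ii) applies. If they have the same sign and $|s|\le|t|$, then $a_sa_t=|a_t|$ and $b_sb_t=|b_t|$, and Lemma~\ref{lem:model}(iii) applies.

Let $u_{(1)}\ge\dots\ge u_{(N)}$ be the values of $u_+$. Then
\[
\int_0^\infty\|a_s\|_\Omega\,ds=\sum_{j=1}^Nu_{(j)}\frac{\sqrt j-\sqrt{j-1}}{\sqrt N}\le\sqrt{1+\log N}\,\|u\|_\Omega\le\sqrt n\,\|u\|_\Omega .
\]
The same bound holds for $s<0$. The neuron thus increases $\mathcal E$ by at most $Cn\eta'(\|u\|_\Omega^2+\|v\|_{\Omega'}^2)$. These bounds sum to at most $Cn\eta'R^2$ over the layer, whatever its width.
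\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:law}}

Take $n=m$ and $\Omega=\Omega'=\Omega_1$. Put $U=\omega_1/(1.1\sqrt n)$ and $V=\omega_2/(2\sqrt n)$. By (P1) and Kirszbraun's theorem, $U$ lies in the unit ball and $U\mapsto V$ extends to a nonexpansive $f$. Let $\F$ be within $1/10$ of $f$. Comparing two sample points gives $\Lambda\ge1/4$. This settles the case $\log(nL)\ge c_4n$, for any fixed $c_4>0$.

In the remaining case, take $\rho_2=0$ and $1-\rho_1=3\log(nL)/d$. For small $c_4$ we have $\rho_1\in[0,1)$ and $\eta'\le4(nL)^{-3}$. Write $\F(U)=V+e$, so that $\|e\|\le0.1$ and $\|\F(U)\|\ge0.39$. Since $V(\rho\omega)=0$, Lemma~\ref{lem:model}(i) and (iv) give
\[
\pE\|\F(U)-\F(U')\|^2\ge2(0.39)^2-2(0.1)^2-C\eta\ge\tfrac14,\qquad\pE\|U-U'\|^2\le2(1-\rho_1)+C\eta .
\]
Lemma~\ref{lem:net} now yields $1/4\le C\Lambda^2\log(nL)/n$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(c)--(d)}

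Let $\D$ be a certified denoiser satisfying the hypothesis of (c) or (d), with $\varepsilon_0\le1/9$. We write $\negl$ for any quantity of absolute value at most $Le^{-cn}$ for large $n$, where $c$ does not depend on $\varepsilon_0$. In each case we first show that $\Hs$ is negligible on average at points near the clean images. We then deduce that the algorithm stalls.

Any limit $z$ of~\eqref{eq:red} satisfies $\G(z)=0$, so $\Hs(z)$ lies in the range of $A^{\mathsf T}$. Let $z_1,z_2$ be the limits for one image under $A_1$ and $A_2$. The vectors $\Hs(z_1)$ and $\Hs(z_2)$ are orthogonal and $\Hs$ is $2$-Lipschitz, so $\|\Hs(z_1)\|\le2\|z_1-z_2\|\le4\sqrt n$. Hence $\|\Hs\|\le C\sqrt n$ on the ball of radius $10\sqrt n$.

\begin{lemma}\label{lem:mono}
Let $X,X'$ be among $X_1,X_2,X_3$ and $X_0(\omega)=(\omega_1,0)$. Let $Z$ on $\Omega$ and $Z'$ on $\Omega'$ be pointwise within $\Delta\in(0,\sqrt n]$ of $X$ and $X'$. Put $h=\Hs(Z)$ and $h'=\Hs(Z')$. Then
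\begin{equation}\label{eq:true}
k(\omega,\omega'):=\ip{h-h'}{X(\omega)-X'(\omega')}+2\Delta(\|h\|+\|h'\|)\ge0,
\end{equation}
and for $\rho_1,\rho_2\in[0,1/2]$,
\begin{equation}\label{eq:pseudo}
\E\ip h{X(\omega)-X'(\rho\omega)}+\E\ip{h'}{X'(\omega')-X(\rho\omega')}+2\Delta(\E\|h\|+\E\|h'\|)\ge\negl .
\end{equation}
\end{lemma}

\begin{proof}
With $e=Z-X$ and $e'=Z'-X'$, the kernel $k$ is the sum of
\[
\ip{h-h'}{Z-Z'}=\tfrac12\big(\|Z-Z'\|^2-\|\D(Z)-\D(Z')\|^2+\|h-h'\|^2\big)
\]
and the four terms
\[
\Delta\|h\|-\ip he,\quad\Delta\|h\|+\ip h{e'},\quad\Delta\|h'\|+\ip{h'}e,\quad\Delta\|h'\|-\ip{h'}{e'} .
\]
All five are nonnegative, which proves~\eqref{eq:true}. By Lemma~\ref{lem:net} and~\eqref{eq:psd}, the first has $\pE\ge-Cn^2L\eta'$. By Lemma~\ref{lem:feat}, the other four have $\|\cdot\|_+\le Cn$. Since $\eta'\le3\eta+2^{-d}$, Lemma~\ref{lem:model}(ii) gives $\pE k\ge\negl$. Evaluating $\pE k$ by Lemma~\ref{lem:model}(iv) gives~\eqref{eq:pseudo}.
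\end{proof}

Every nonexpansive denoiser satisfies~\eqref{eq:true}. The certificate enters the rest of the proof only through~\eqref{eq:pseudo}.

\subsubsection*{Step 1 for (c): all well-posed problems}

Put $\Delta_0=9\varepsilon_0\sqrt n$ and $\Delta=1000\Delta_0$. Take $\varepsilon_0$ so small that $\Delta\le10^{-3}\sqrt n$.

\begin{itemize}
\item Fix $x=X_i(\omega)$ with $i\in\{1,3\}$ and $\omega\in\Omega_i$. Write $x=w+4v$, where $w$ is its weak-band component. Let $P$ be the projection onto that band and put $B=P+10^{-6}(I-P)$. The ellipsoid
\[
\mathcal Q=\{x-q:\ip q{Bq}\le\Delta_0^2\}
\]
lies between the balls of radii $\Delta_0$ and $\Delta$ about $x$. By Brouwer's theorem, $z\mapsto\operatorname{proj}_{\mathcal Q}(z-\Hs(z))$ has a fixed point $Z=x-q$. Then $h=\Hs(Z)$ satisfies $\ip h{z-Z}\ge0$ for all $z\in\mathcal Q$. If $h\ne0$, then $q\ne0$ and $h$ is a positive multiple of $Bq$.

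\item Suppose that $h\ne0$, and let the rows of $A$ be an orthonormal basis of $q^\perp$. We claim that $(A,x)$ is not well posed. Otherwise MS-RED has a limit $z\in\mathcal Q$ for this pair. Nonexpansiveness of $\D$, together with $\G(z)=0$ and $AZ=Ax$, gives
\[
\tfrac12\|\Hs(z)-h\|^2\le\ip{\Hs(z)-h}{z-Z}\le-\tau^{-1}\|A(z-x)\|^2 .
\]
Hence $Az=Ax$ and $h=\Hs(z)=0$, a contradiction.

\item Consequently, for some $z\in\K\setminus\{x\}$, the unit vector along $x-z$ is within $1/100$ of the line $\R q$. By~\eqref{eq:cone}, $|\ip qw|\ge\sqrt n\|q\|/30$. Now $\ip{Bq}w=\ip qw$, so $\|q\|/31\le\|Bq\|\le\|q\|$. It follows that
\begin{equation}\label{eq:align}
|\ip hw|\ge\tfrac{\sqrt n}{30}\|h\|,\qquad|\ip hv|\le10^{-4}\sqrt n\,\|h\| .
\end{equation}
These inequalities also hold when $h=0$.

\item Let $\mathcal B\subset\Omega_i$ be the set where $\ip hw<0$. For any two points of $\mathcal B$, with images $x,x'$,
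\[
\ip h{x'}<-\tfrac{\sqrt n}{100}\|h\|\qquad\text{or}\qquad\ip{h'}x<-\tfrac{\sqrt n}{100}\|h'\| .
\]
Otherwise~\eqref{eq:align} would make the kernel~\eqref{eq:true} negative. For fixed $h$, (P2) and the Gaussian tail bound show that the first event holds for at most a fraction $e^{-cn}+\eta$ of $\Omega_i$. Counting pairs shows that $|\mathcal B|/N\le2(e^{-cn}+\eta)$.

\item Apply~\eqref{eq:pseudo} to $X_1$ on $\Omega_1$ and $X_3$ on $\Omega_3$, with $\rho=(1/2,1/2)$. In both classes, the vector paired with the residual is $-w+3.5v$. The sets $\mathcal B$ contribute a negligible amount, so~\eqref{eq:align} gives
\[
-\tfrac{\sqrt n}{50}\big(\E\|h\|+\E\|h'\|\big)\ge\negl .
\]
Thus $\E\|h'\|=\negl$ on $\Omega_3$.
\end{itemize}

\subsubsection*{Step 1 for (d): two problems}

Put $\Delta=9\varepsilon_0$. For $\omega\in\Omega_i$, let $Z_i(\omega)$ be the limit of MS-RED when the weak band of $X_i(\omega)$ is measured. Then $\|Z_i-X_i\|\le\Delta$, and $h_i=\Hs(Z_i)$ lies in the weak band. Put $\ell=\sum_{i=1}^3\E\|h_i\|$ and $m_i=\E\ip{h_i}{X_i}$. Let $k_{ij}$ be the kernel~\eqref{eq:true} on $\Omega_i\times\Omega_j$. By (P2), $\|\E X_j\|\le8\eta$, and for every vector $v$,
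\begin{equation}\label{eq:abs}
\Big|\,\E|\ip v{X_j}|-\sqrt{2/\pi}\,\|X_j^{\mathsf T}v\|\,\Big|\le8\eta\|v\| .
\end{equation}

\begin{itemize}
\item For independent uniform $\omega,\omega'$,
\[
\E k_{ij}=m_i+m_j+2\Delta(\E\|h_i\|+\E\|h_j\|)+\negl .
\]
Since $k_{ii}\ge0$, we have $m_i\ge-2\Delta\ell+\negl$. Apply~\eqref{eq:pseudo} to the classes $(1,3)$ with $\rho=(1/2,1/2)$, and to $(2,3)$ with $\rho=(1/2,1/4)$. This gives $m_i+m_3\le2\Delta\ell+\negl$ for $i=1,2$. Hence, for all $i,j$,
\[
\E|k_{ij}|=\E k_{ij}\le\Theta:=12\Delta\ell+Le^{-cn}.
\]
We take $c$ small enough that $\Theta$ also absorbs the negligible terms below.

\item Center $k_{ij}$ in both variables. This multiplies its $L^1$ norm by at most four and removes every term that depends on one variable only. With $\bar h_i=h_i-\E h_i$, we obtain
\[
\E\big|\ip{\bar h_i(\omega)}{X_j(\omega')}+\ip{\bar h_j(\omega')}{X_i(\omega)}\big|\le C\Theta .
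\]
The two summands therefore have $L^1$ norms within $C\Theta$ of each other. Put $\ell_i=\E\|\bar h_i\|$. For the pairs $(1,2)$, $(1,3)$, and $(2,3)$, equation~\eqref{eq:abs} gives
\[
|\ell_1-\ell_2|\le C\Theta,\qquad|4\ell_1-4\ell_3|\le C\Theta,\qquad|4\ell_2-8\ell_3|\le C\Theta .
\]
Together these force $\ell_i\le C\Theta$ for all $i$.

\item It remains to bound the means. For $j=1,2$, average $k_{1j}$ and $k_{13}$ over their second variables, subtract, and center in $\omega$. This gives $\E|\ip{\E h_3-\E h_j}{X_1}|\le C\Theta$. By~\eqref{eq:abs}, $\|\E h_3-\E h_j\|\le C\Theta$. The two means lie in different bands, so each has norm at most $C\Theta$.

\item We have shown that $\ell\le C\Delta\ell+\negl$. For small $\varepsilon_0$, this gives $\ell=\negl$.
\end{itemize}

\subsubsection*{Step 2: the algorithm stalls}

Let $\delta\in(0,1/2)$ be a constant to be fixed, and now put $\Delta=\delta\sqrt n$. If $\varepsilon_0$ is small enough in terms of $\delta$, either version of Step~1 provides $Z'$ on $\Omega_3$ with $\|Z'-X_3\|\le\Delta$ and $\E\|\Hs(Z')\|=\negl$. The exponent in this bound does not depend on $\delta$.

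\begin{itemize}
\item Let $Z$ be any map on $\Omega_1$ with $\|Z-X_0\|\le\Delta$, and put $h=\Hs(Z)$. For $\rho=(1/2,0)$ we have $X_3(\rho\omega)=2X_0(\omega)$. Thus~\eqref{eq:pseudo} gives
\[
\E\ip h{X_0}\le2\Delta\,\E\|h\|+\negl .
\]

\item Fix $\omega$. A standard Gaussian exceeds $s\ge0$ with probability at least $e^{-s^2}/4$. By (P2), the inequality $\ip h{X_3(\omega')}\ge5\Delta\|h\|$ therefore holds on at least a fraction $\pi_0=e^{-25\delta^2n}/4-\eta$ of $\Omega_3$. For small $\delta$ we have $\pi_0\ge e^{-26\delta^2n}$. Averaging~\eqref{eq:true} over these $\omega'$ gives
\[
\ip h{X_0}\ge3\Delta\|h\|-C\sqrt n\,\E\|\Hs(Z')\|/\pi_0 .
\]
Now fix $\delta$ so that $26\delta^2$ is also less than half the exponent in the negligible terms, and then fix $\varepsilon_0$. Averaging over $\omega$ and comparing with the previous bound gives, for an absolute $c_5>0$,
\begin{equation}\label{eq:flat}
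\E\|\Hs(Z)\|\le Le^{-c_5n}\qquad\text{whenever }\|Z-X_0\|\le\Delta\text{ on }\Omega_1 .
\end{equation}

\item Run MS-RED on $(A_1,X_1(\omega))$, so that $x^0=X_0(\omega)$. Put $P=A_1^{\mathsf T}A_1$ and $w^k=x^k-x^0$, with $w^{-1}=0$. Then
\[
w^k=(I-\gamma P)(s^{k-1}-x^0)-\gamma\tau\Hs(s^{k-1}),\qquad\gamma\le1,\quad\gamma\tau\le\tfrac12 .
\]
For any $s,w$ and $s^+=(I-\gamma P)s$,
\[
\|s^+-w\|^2+\gamma\|Ps^+\|^2\le\|s-w\|^2+\gamma\|Pw\|^2,
\]
because the difference equals $\gamma\|P(s-w)\|^2+\gamma^2(1-\gamma)\|Ps\|^2$. Put $V_k=(\|w^k-w^{k-1}\|^2+\gamma\|Pw^k\|^2)^{1/2}$. Since $\beta_k\le1$, it follows that $V_k\le V_{k-1}+\|\Hs(s^{k-1})\|$. As $V_0=0$, for $k\le t$ we obtain
\begin{equation}\label{eq:move}
\max\big(\|x^k-x^0\|,\|s^k-x^0\|\big)\le(t+1)\sum_{j<k}\|\Hs(s^j)\| .
\end{equation}

\item Put $Z^j=s^j$ if $\|s^j-x^0\|\le\Delta$, and $Z^j=x^0$ otherwise. Suppose that $4Lt^2\le e^{c_5n}$. By~\eqref{eq:flat} and Markov's inequality, at least half of the points of $\Omega_1$ satisfy
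\[
(t+1)\sum_{j<t}\|\Hs(Z^j)\|\le1\le\Delta .
\]
For these points, induction on~\eqref{eq:move} shows that $Z^j=s^j$ for all $j\le t$ and that $\|x^t-x^0\|\le1$. But $x^0$ misses the entire second band of $x=X_1(\omega)$, so $\|x^t-x\|\ge4\|\omega_2\|-1>\|x\|/2$. This contradicts the assumed accuracy and proves~\eqref{eq:main}.\qed
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{pnp} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, ``Plug-and-play priors for model based reconstruction,'' \emph{IEEE GlobalSIP}, 2013.
\bibitem{red} Y. Romano, M. Elad, and P. Milanfar, ``The little engine that could: Regularization by denoising (RED),'' \emph{SIAM J. Imaging Sci.}, 2017.
\bibitem{reehorst} E. T. Reehorst and P. Schniter, ``Regularization by denoising: Clarifications and new interpretations,'' \emph{IEEE Trans. Comput. Imaging}, 2019.
\bibitem{source} J. Liu, Y. Sun, and U. S. Kamilov, ``Infusing learned priors into model-based multispectral imaging,'' arXiv:1909.09313.
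\bibitem{sedghi} H. Sedghi, V. Gupta, and P. M. Long, ``The singular values of convolutional layers,'' \emph{ICLR}, 2019.
\bibitem{ryu} E. K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, ``Plug-and-play methods provably converge with properly trained denoisers,'' \emph{ICML}, 2019.
\bibitem{anil} C. Anil, J. Lucas, and R. Grosse, ``Sorting out Lipschitz function approximation,'' \emph{ICML}, 2019.
\bibitem{neumayer} S. Neumayer, A. Goujon, P. Bohra, and M. Unser, ``Approximation of Lipschitz functions using deep spline neural networks,'' arXiv:2204.06233.
\bibitem{prach} B. Prach and C. H. Lampert, ``1-Lipschitz neural networks are more expressive with N-activations,'' arXiv:2311.06103.
\bibitem{goujon} A. Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762.
\bibitem{murari} D. Murari, T. Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560.
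\bibitem{depth} ``Depth bounds for 1-Lipschitz neural networks,'' arXiv:2612.49038.
\bibitem{gilton} D. Gilton, G. Ongie, and R. Willett, ``Deep equilibrium architectures for inverse problems in imaging,'' \emph{IEEE Trans. Comput. Imaging}, 2021.
\bibitem{chandra} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{liu21} J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov, ``Recovery analysis for plug-and-play priors using the restricted eigenvalue condition,'' \emph{NeurIPS}, 2021.
\bibitem{meunier} L. Meunier, B. Delattre, A. Araujo, and A. Allauzen, ``A dynamical system perspective for Lipschitz neural networks,'' \emph{ICML}, 2022.
\bibitem{belovs} A. Belovs, S. Jeffery, and D. Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, 2024.
\bibitem{barak} B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' \emph{SIAM J. Comput.}, 2019.
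\bibitem{rttv} O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, ``Dense subsets of pseudorandom sets,'' \emph{FOCS}, 2008.
\bibitem{clrs} S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, 2016.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014, Chapters 9 and 11.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018, Section 8.3.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\end{thebibliography}

\end{document}
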